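# The Price of Frictions: Tight Welfare Bounds for Sharing with Self-Financed Inspections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator decides whether a commercial user may share a resource with an incumbent who cannot take part in monetary transfers. The incumbent's claims can be inspected at a cost $K$, and the commercial user's fees must pay for the inspections. Bobbio et al. (2025) introduced this problem and measured its inefficiency on numerical examples. We determine the exact worst-case fraction of first-best welfare that the regulator can attain, for every $K>0$ and for both of their interference models. Types are independent, and the commercial user is never paid.

Under their rules (no deficit, no surplus, and inspection only when exclusivity is granted), the fraction tends to $1/2$ as $K\to0$ and to $4/5$ as $K\to\infty$, and it stays below $0.87$ for every $K$. Deterministic ex post incentive compatible mechanisms attain it. Randomized Bayesian mechanisms cannot guarantee more, even for regular priors. If inspection costs are subtracted from welfare, the fraction is exactly $e/(e+1)$ once $K$ is at least $1/(2(e-1))$ times the incumbent's value, and a mechanism that ignores the incumbent's report attains it. Finally, the threshold rule that they state to be optimal for independent interference can capture an arbitrarily small share of the optimal gains from sharing.

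**Keywords:** Mechanism Design · Costly Inspection · Budget Balance · Spectrum Sharing

## 1 Introduction

A satellite operator asks to transmit next to a band used by a radio telescope. The operator knows what access is worth, and the astronomers know how much it would disturb them. The regulator can charge the operator, but it cannot compensate the astronomers. It can only pay for a measurement that checks their claim.

Bobbio, Berry, Honig, Nguyen, Subramanian and Vohra [1] model this situation with an unusual budget rule: expected fees must *equal* expected inspection costs. The rule creates two opposite difficulties. When inspection is expensive, the fees cannot fund enough of it to screen the incumbent. When it is cheap, the regulator cannot spend the fees it would need to charge in order to screen the commercial user. The analysis in [1] treats the first regime and leaves the second to examples.

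How much welfare do these frictions cost? Could a better mechanism, or a cheaper measurement technology, recover it? We answer both questions in the worst case over priors.

### Contributions

Money is measured in units of the incumbent's value $v$ for exclusive use.

**Exact guarantee.** Under the rules of [1], the worst-case ratio of optimal to first-best welfare is the reciprocal of

$$
\max\left\{1+\big(\sqrt{K^2+K}-K\big)^2,\ \ \sup_{\lambda>0}\left[\frac1{1+\lambda K}+\Big(\frac{1+\lambda K}{\lambda+\lambda K}\Big)^{\frac1{\lambda-1}}\right]\right\}.
$$

The first term is the price of avoiding a deficit, and the second is the price of avoiding a surplus. Deterministic mechanisms that are feasible in [1] attain this ratio. The matching impossibility covers randomized Bayesian mechanisms. Theorem 1 also gives the exact ratio when a surplus may be kept or burnt, and when the commercial user's prior has a monotone hazard rate.

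**Limits of technology.** No inspection cost yields a guarantee of $0.87$, and burning money does not lift this ceiling. Allowing inspections regardless of the outcome still leaves the guarantee below $0.91$ (Corollary 3).

**Net welfare.** The objective in [1] does not count inspection costs. We also find the exact ratio when they are counted and any surplus is burnt or forbidden. In this case the information obtained from inspections has no worst-case value (Theorem 2).

**The unit-slope rule.** For independent interference, [1, Section 3.1] states that the optimal allocation boundary has slope one between two cutoffs. We give instances, in the cost range considered there, on which every such rule obtains a vanishing share of the optimal gains (Theorem 4). That characterization therefore does not hold as stated. We use none of the structural theorems of [1].

**Paper structure.** Section 2 gives the model and Section 3 the two exact ratios. Section 4 discusses their shape and the unit-slope rule, and Section 5 concludes. Proofs are in Appendices A–D.

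### 1.1 Related Work

The closest work is [1], together with its predecessor [2], in which only the incumbent has private information. Section 4.2 of [1] plots efficiency losses for truncated Gaussian priors. We know of no earlier worst-case welfare ratio for this model.

Allocation with costly verification and no transfers was developed by Ben-Porath, Dekel and Lipman [3], and Erlanson and Kleiner [4] study collective decisions. Pooling low reports to save on inspections, which we use in Lemma 7, appears in both. Patel and Urgun [5] combine verification with money burning. Hu and Li [6] show that Bayesian incentives can strictly outperform ex post incentives under costly verification, which is one reason to prove our impossibilities for Bayesian mechanisms.

Our question parallels one in bilateral trade, where Liu, Qin and Wang [7] recently found the exact ratio of second-best to first-best welfare, about $0.888$. Like them, we keep the initial endowment inside a budget Lagrangian and meet power-law extremal priors. Their seller can be paid and their budget constraint is one-sided, so their theorem does not apply here.

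Hartline and Roughgarden [8] quantify the loss from burning payments, and Babaioff, Nisan and Shaulker [9] study burning in bilateral trade. The random price in our proof of Theorem 2 equalizes regret across values, an idea found in robust pricing [10] and in posted-price bilateral trade [11].

## 2 Model

We follow [1] and normalize $v=1$. The incumbent has type $\alpha\sim F$ on $[0,\bar\alpha]$, and the commercial user (CU) has value $u\sim G$ on $[0,\bar u]$. An *instance* is a pair of independent priors with continuous positive densities $f,g$.

Sharing costs the incumbent $h(\alpha,u)=\min\{1,t(\alpha,u)\}$. Here $t=\alpha$ under *independent* interference and $t=\alpha u$ under *power* interference. Unless we say otherwise, each result holds for each of the two models.

An instance is *regular* if $r(u)=(1-G(u))/g(u)-u$ is decreasing. (The symbol $r$ also denotes $g\cdot r$ at one point in [1]. We use the definition from its budget constraint and appendices.) An instance is *MHR* if $(1-G)/g$ is nonincreasing.

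A mechanism maps reports to a probability of exclusivity $a$, a probability of inspection $c$, and a fee $p\ge0$. Write $x=1-a$. Welfare, first-best welfare and the budget surplus are

$$
W=1+\mathbb E[(u-h)x],\qquad W^{\rm FB}=1+\mathbb E[(u-h)^+],\qquad T=\mathbb E[p-Kc].
$$

**Inspection.** Fix $K>0$ and $d\in\{K,0\}$. We require

$$
0\le Kc\le K-d\,x. \tag{1}
$$

The case $d=K$ is the rule $c\le a$ of [1]. The case $d=0$ allows an inspection whatever the outcome.

**Budget.** We always require $T\ge0$. Each unit of surplus has a social cost $\beta\in[0,\infty]$, and the objective is

$$J=W-\beta T.$$

The value $\beta=0$ means that a surplus is harmless, and $\beta=1$ means that it is burnt. The value $\beta=\infty$ means that $T=0$ is required and $J=W$.

**Incentives.** We prove guarantees for a narrow class of mechanisms and impossibilities for a wide one.

An *ex post mechanism* has $x$ nondecreasing in $u$, charges $p(\alpha,u)=ux(\alpha,u)-\int_0^u x(\alpha,s)\,ds$, and satisfies

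$$
a(\alpha,u)(1-c(\alpha,u))\le a(0,u)\le a(\alpha,u). \tag{2}
$$

With $d=K$ and $\beta=\infty$, these are exactly the feasible solutions of the regulator's problem in [1].

A *Bayesian mechanism* is Bayesian incentive compatible and interim individually rational for the CU, and satisfies

$$
\mathbb E_u\big[h(\alpha,u)\,a(\alpha,u)\big]\ \ge\ \mathbb E_u\big[h(\alpha,u)\,(a(s,u)-c(s,u))\big]\qquad\text{for all }\alpha,s. \tag{3}
$$

A false report $s$ wins exclusivity without inspection with probability at least $a-c$. So (3) is necessary for truthfulness, however the inspection is correlated with the allocation lottery. Since $a-c\le a(1-c)$, every ex post mechanism is Bayesian.

## 3 Guarantees of the Optimal Mechanism

Let $z=\sqrt{K^2+K}-K$. For $A\ge1$ and $\lambda>0$, define

$$
H(A,\lambda)=A\exp\Big(-\int_0^1\frac{ds}{A+(\lambda-1)s}\Big)=A\Big(\frac{A}{A+\lambda-1}\Big)^{\frac1{\lambda-1}},
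$$

where the last expression is read as $Ae^{-1/A}$ at $\lambda=1$. Suprema below range over finite values of the variable.

### 3.1 Welfare Before Inspection Costs

Put $\Psi(0)=1$ and

$$
\Psi(\lambda)=\frac{1+H(1+\lambda d,\lambda)}{1+\lambda K},\qquad
\rho(K,\beta)=\frac{1}{\max\big\{1+z^2,\ \sup_{0\le\lambda\le\beta}\Psi(\lambda)\big\}}.
$$

**Theorem 1.** *Let $K>0$, $d\in\{K,0\}$ and $\beta\in[0,\infty]$.*

1. *Every instance has a deterministic ex post mechanism with $J\ge\rho(K,\beta)\,W^{\rm FB}$.*
2. *For every $\varepsilon>0$ there is a regular instance on which every Bayesian mechanism has $J\le(\rho(K,\beta)+\varepsilon)\,W^{\rm FB}$.*
3. *Over MHR instances, both statements hold with $\rho(K,\min\{\beta,1\})$.*

The two terms in $\rho$ come from different instances.

For the first term, $u$ is close to $z$. The harm is close to $0$ with probability $z$ and close to $1$ otherwise. To pay for its inspections, the regulator must admit the CU against so many badly harmed incumbents that all gains from sharing disappear. This term alone is the exact ratio over instances with $K>K_{\rm low}$, the regime studied in [1], in which the first best runs a deficit.

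For the second term, the harm is almost always $1$ and $u$ has a truncated generalized Pareto law. There is almost nothing to learn about the incumbent, but any price that screens the CU well raises more money than inspections can absorb.

### 3.2 Welfare Net of Inspection Costs

For $\beta\in[1,\infty]$, let $J^{\rm net}=W-K\,\mathbb E[c]-\beta T$. Put

$$
\Psi^{\rm net}(\nu)=\frac{1+H(1+\nu d,\,1+\nu)}{1+\nu K},\qquad
\rho^{\rm net}(K,\beta)=\frac1{\sup_{0\le\nu\le\beta-1}\Psi^{\rm net}(\nu)}.
$$

**Theorem 2.** *Let $K>0$, $d\in\{K,0\}$ and $\beta\in[1,\infty]$.*

1. *Every instance has a randomized ex post mechanism that ignores the incumbent's report and has $J^{\rm net}\ge\rho^{\rm net}(K,\beta)\,W^{\rm FB}$.*
2. *For every $\varepsilon>0$ there is a regular instance on which every Bayesian mechanism has $J^{\rm net}\le(\rho^{\rm net}(K,\beta)+\varepsilon)\,W^{\rm FB}$.*
3. *We have $\rho^{\rm net}(K,1)=e/(e+1)$ for every $K$. If $d=K$ and $\beta>1$, then $\rho^{\rm net}(K,\beta)=e/(e+1)$ if and only if $K\ge\frac1{2(e-1)}$.*

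The mechanism in part 1 posts a random price. It inspects only in order to spend its revenue, and it never uses the findings.

## 4 Qualitative Results and Inefficiency

### 4.1 Varying the Inspection Cost

**Corollary 3.** *For each $\beta$, the guarantee $\rho(K,\beta)$ is the minimum of a nondecreasing and a decreasing function of $K$. Moreover:*

1. *As $K\to0$, $\rho(K,\infty)\to1/2$ and $\rho(K,1)\to e/(e+1)$. As $K\to\infty$, $\rho(K,\beta)\to4/5$.*
2. *For all $K>0$ and $\beta\ge1$, we have $\rho(K,\beta)<0.87$ if $d=K$, and $\rho(K,\beta)<0.91$ if $d=0$.*

The table gives numerical evaluations of the formulas for $d=K$.

| $K/v$ | $0.01$ | $0.1$ | $2/3$ | $2$ | $\to\infty$ |
|---|---|---|---|---|---|
| Harmless surplus, $\rho(K,0)$ | 0.992 | 0.949 | 0.869 | 0.832 | 0.800 |
| Burnt surplus, $\rho(K,1)$ | 0.734 | 0.762 | 0.869 | 0.832 | 0.800 |
| No surplus, $\rho(K,\infty)$ | 0.588 | 0.715 | 0.869 | 0.832 | 0.800 |
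| Net welfare, $\rho^{\rm net}(K,\infty)$ | 0.585 | 0.692 | 0.731 | 0.731 | 0.731 |

Numerically, the guarantee under the rules of [1] peaks at about $0.8696$, near $K=0.664\,v$. Below that cost, cheaper measurements lower the guarantee unless the budget rule is also changed.

### 4.2 Inefficiency of the Unit-Slope Rule

In this subsection interference is independent, $d=K$, $\beta=\infty$, and $v$ is not normalized.

A *unit-slope rule* has parameters $b,\delta\ge0$ with $b+\delta\le v$. It offers access at the price

$$P(\alpha)=\max\{b,\ \min\{\alpha,v\}-\delta\}$$

and inspects when $b\le u<P(\alpha)$. This is the rule of [1, Section 3.1], with $u_{\rm bot}=b$ and $u_{\rm top}=v-\delta$.

**Theorem 4.** *For every $\varepsilon>0$ there are $v$, $K$ and an MHR instance with $K>K_{\rm low}$ with the following property. Some deterministic ex post mechanism with $T=0$ has welfare $W^\circ>v$, while every unit-slope rule with $T\ge0$ has $W-v\le\varepsilon\,(W^\circ-v)$.*

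The example funds inspections by granting a discount to badly harmed incumbents' competitors for the band, that is, by pricing access below the harm when the harm is large. A unit-slope rule must offer the same discount when the harm is moderate, and there it destroys the gains.

## 5 Conclusions & Future Work

The worst-case efficiency of sharing with self-financed inspections is given by an explicit one-dimensional formula. Randomization and Bayesian incentives do not improve it under the objective of [1]. When inspections are cheap, the loss comes mainly from the ban on surpluses.

Two questions remain open.

**Partial accounting.** Theorems 1 and 2 count none or all of the inspection bill. We do not know the exact ratio when only a fraction is counted.

**Noisy inspection.** Our guarantee in Theorem 1 relies on inspections that detect every lie. The exact ratio for imperfect measurements is unknown.

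## References

1. F. Bobbio, R. A. Berry, M. L. Honig, T. Nguyen, V. G. Subramanian, R. V. Vohra. Sharing with frictions: Limited transfers and costly inspections. arXiv:2512.21793, 2025.
2. F. Bobbio et al. Costly measurements to incentivize spectrum sharing. *IEEE DySPAN*, 2025.
3. E. Ben-Porath, E. Dekel, B. L. Lipman. Optimal allocation with costly verification. *American Economic Review* 104, 2014.
4. A. Erlanson, A. Kleiner. Costly verification in collective decisions. *Theoretical Economics* 15, 2020.
5. R. Patel, C. Urgun. Costly verification and money burning. Working paper, 2022.
6. G. Hu, Y. Li. Vertical assignment with costly verification. arXiv:2612.01204, 2026.
7. Z. Liu, Y. Qin, Z. Wang. Sharp second-best welfare in bilateral and matching markets. arXiv:2609.37366, 2026.
8. J. D. Hartline, T. Roughgarden. Optimal mechanism design and money burning. *STOC*, 2008.
9. M. Babaioff, N. Nisan, A. Shaulker. The power and limits of money burning in bilateral trade. arXiv:2611.05505, 2026.
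10. D. Bergemann, K. H. Schlag. Pricing without priors. *Journal of the European Economic Association* 6, 2008.
11. L. Blumrosen, S. Dobzinski. (Almost) efficient mechanisms for bilateral trading. *Games and Economic Behavior* 130, 2021.
12. R. B. Myerson. Optimal auction design. *Mathematics of Operations Research* 6, 1981.
13. R. J. Aumann. Integrals of set-valued functions. *Journal of Mathematical Analysis and Applications* 12, 1965.
14. M. Sion. On general minimax theorems. *Pacific Journal of Mathematics* 8, 1958.

## Appendix A: Technical Preliminaries and Auxiliary Results

Let $S=1-G$, $U(P)=\int_P^\infty S=\mathbb E(u-P)^+$ and $M=\max\{1,\bar u\}$.

Define the *efficient price* $\tau(\alpha)=\min\{\alpha,1\}$ for independent interference, and $\tau(\alpha)=\mathbf 1\{\alpha>1\}$ for power interference. In both models:

- $\tau$ is nondecreasing, with $u\ge h$ when $u\ge\tau$ and $u\le h$ when $u<\tau$.
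- If $\tau(\alpha)>0$, then $h(\alpha,u)\le\tau(\alpha)$, with equality for $u\ge\tau(\alpha)$.

**Price mechanisms.** Take a measurable rule $P:[0,\bar\alpha]\to[0,M]$ and a *base price* $b\in[0,\inf P]$. Reset $P(0)=b$, which changes no expectation. Share if $u\ge P(\alpha)$, charging $P(\alpha)$, and inspect if $b\le u<P(\alpha)$.

Then $a(1-c)=\mathbf 1\{u<b\}=a(0,u)$, so (2) holds. It continues to hold if we add inspections permitted by (1). Write $W(P)$ for the welfare, and define

$$
Z_y(P)=\mathbb E\big[(P(\alpha)+y)\,S(P(\alpha))\big]-K.
$$

With $b=0$, the surplus is $Z_K(P)$. Adding every other permitted inspection reduces it to $Z_d(P)$. Adding them only for $\alpha$ below a cutoff gives any value in between, since $F$ is atomless. The condition $K>K_{\rm low}$ of [1] is $Z_K(\tau)<0$.

**Lemma 5 (restoring balance).** *In each of the following cases there is a deterministic ex post mechanism with $T=0$ and welfare at least $W(P)$.*

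*(a) $Z_K(\tau)<0$, and the price mechanism $(P,b)$ has $T\ge0$.*

*(b) $Z_d(\tau)>0$ and $Z_d(P)\le0$.*

*Proof.* Let $P^s$ equal $\tau$ on $[0,s)$ and $P$ elsewhere. Then $W(P^s)\ge W(P)$. As $s$ goes from $0$ to $\bar\alpha$, the quantity $Z_y(P^s)$ moves continuously from $Z_y(P)$ to $Z_y(\tau)$.

In case (b), stop when $Z_d(P^s)=0$, and use all permitted inspections. In case (a), first lower $b$ continuously to $0$ and then increase $s$. The surplus moves continuously from a nonnegative value to $Z_K(\tau)<0$, so it vanishes somewhere. ∎

We use two standard facts.

**Convexity [13].** Let $y:[0,\bar\alpha]\times[0,M]\to\mathbb R^2$ be continuous and let $F$ be atomless. Then $\{\mathbb E\,y(\alpha,P(\alpha)):P\text{ measurable}\}$ is convex and compact. The maximum of a linear function over this set is the expectation of its pointwise maximum over prices.

**Minimax [14].** For a compact convex set $C\subset\mathbb R^2$ and $\gamma\in[0,\infty]$,

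$$
\max_{(w,Z)\in C}\big(w-\gamma Z^+\big)=\inf_{0\le\lambda\le\gamma}\ \max_{(w,Z)\in C}\,(w-\lambda Z), \tag{4}
$$

with the convention $\infty\cdot0=0$. Indeed, $w-\gamma Z^+=\inf_{0\le\lambda\le\gamma}(w-\lambda Z)$.

**Lemma 6.** *Every Bayesian mechanism has $\mathbb E[p]=-\mathbb E[r(u)x]$.*

*Proof.* Individual rationality and $p\ge0$ force type $u=0$ to have interim utility zero. The claim is then Myerson's revenue identity [12]. ∎

## Appendix B: Establishing the Guarantees

### B.1 Avoiding a Deficit

**Lemma 7.** *Some price mechanism has $T\ge0$ and $W\ge W^{\rm FB}-z^2$.*

*Proof.* The function $m(b)=K(1-b)/(K+b)$ decreases continuously from $1$ to $0$ on $[0,1]$. So there is $b\in[0,1]$ with

$$\Pr(\tau<b)\le m(b)\le\Pr(\tau\le b).$$

Let $\theta=K/(K+b)$, so that $m(b)=\theta(1-b)$. Use base price $b$, and set $P(\alpha)=b$ if $F(\alpha)\le\theta$ and $P(\alpha)=\tau(\alpha)$ otherwise. If $\tau(\alpha)<b$, then $F(\alpha)\le\Pr(\tau<b)\le\theta$. Hence $P\ge b$.

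*Budget.* For $u<b$ there are no fees and no inspections. For $u\ge b$, the expected fee is at least $\theta b=K(1-\theta)$, and the probability of inspection is at most $1-\theta$. So $T\ge0$.

*Loss.* For $u<b$, a loss occurs only if $\tau\le u<b$. This has probability at most $\theta(1-b)$, and the loss is at most $b$.

For $u\ge b$, a loss occurs only if $F(\alpha)\le\theta$ and $\tau(\alpha)>u\ge b$. Both $\{F\le\theta\}$ and $\{\tau\le b\}$ are initial intervals of types, so this has probability at most $\theta-m(b)=\theta b$. The loss is at most $1-b$.

For every $u$, the expected loss is therefore at most

$$
\frac{Kb(1-b)}{K+b}=z^2-\frac{K(b-z)^2}{K+b}\le z^2,
$$

where the identity uses $z^2+2Kz=K$. ∎

### B.2 Avoiding a Surplus

Let $w_\alpha(P)=1+\mathbb E_u[(u-h)\mathbf 1\{u\ge P\}]$, so that $\mathbb E\,w_\alpha(\tau(\alpha))=W^{\rm FB}$.

**Lemma 8.** *For every $\alpha$ and $\lambda\ge0$,*

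$$
\max_{P\in[0,M]}\Big\{w_\alpha(P)-\lambda\big[(P+d)S(P)-K\big]\Big\}\ \ge\ \frac{w_\alpha(\tau(\alpha))}{\max\{1,\Psi(\lambda)\}}.
$$

*If the instance is MHR and $\lambda>1$, the inequality also holds with $\Psi(1)$ in place of $\Psi(\lambda)$.*

*Proof.* Write $\tau=\tau(\alpha)$. If $\lambda=0$ or $\tau=0$, take $P=\tau$ and use $d\le K$.

Otherwise $w_\alpha(P)\ge1+(P-\tau)S(P)+U(P)$ and $w_\alpha(\tau)=1+U(\tau)$. The expression in braces is thus at least $1+\lambda K+\ell(P)$, where

$$
\ell(P)=U(P)-D(P)S(P),\qquad D(P)=\tau+\lambda d+(\lambda-1)P.
$$

Let $\eta=\max_{[0,M]}\ell$. Then $\eta\ge\ell(M)=0$.

The function $V=U-\eta$ satisfies $V\le DS=-DV'$, and $D>0$ on $[0,\tau]$. So $V(P)\exp(\int_0^P1/D)$ is nonincreasing on $[0,\tau]$. Since $V(0)\le D(0)$,

$$
U(\tau)-\eta\ \le\ Q(\tau):=(\tau+\lambda d)\exp\Big(-\int_0^\tau\frac{ds}{\tau+\lambda d+(\lambda-1)s}\Big).
$$

Evaluating the integral and differentiating gives

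$$(\ln Q)'(\tau)=\frac{\tau}{(\tau+\lambda d)(\tau+d)}>0.$$

Hence $Q(\tau)\le Q(1)=H(1+\lambda d,\lambda)$.

The maximum in the lemma is at least $1+\lambda K+\eta$, while $w_\alpha(\tau)\le1+H(1+\lambda d,\lambda)+\eta$. The second quantity is at most $\max\{1,\Psi(\lambda)\}$ times the first. This proves the first claim.

For the second claim, take $\lambda=1$. On $[0,\bar u]$ we have $\ell'=g\cdot(\tau+d-S/g)$. Under MHR, this can change sign only from negative to positive. Also $\ell=0$ on $[\bar u,M]$. So $\ell$ is maximized at $P=0$ or $P=M$. At both prices $(P+d)S(P)-K\le0$, so raising $\lambda$ cannot lower the expression in braces. ∎

**Proof of the guarantees in Theorem 1.** There are three cases.

*Case $Z_K(\tau)<0$.* Lemmas 7 and 5(a) give a mechanism with $T=0$ and $W\ge W^{\rm FB}-z^2$. Never sharing and never inspecting gives $T=0$ and $W=1$. The better of the two has $J\ge W^{\rm FB}/(1+z^2)$.

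*Case $Z_d(\tau)\le0\le Z_K(\tau)$.* The first best can be implemented with $T=0$.

*Case $Z_d(\tau)>0$.* The set $C=\{(W(P),Z_d(P)):P\text{ measurable}\}$ is convex and compact. By Lemma 8, $\max_C(w-\lambda Z)\ge\rho(K,\beta)W^{\rm FB}$ for every $\lambda\le\beta$. By (4), some rule $P$ has

$$W(P)-\beta Z_d(P)^+\ge\rho(K,\beta)\,W^{\rm FB}.$$

If $Z_d(P)\le0$, apply Lemma 5(b). Otherwise $\beta<\infty$, and using all permitted inspections gives $T=Z_d(P)$.

For MHR instances, the second claim of Lemma 8 replaces $\rho(K,\beta)$ by $\rho(K,\min\{\beta,1\})$. ∎

### B.3 Net Welfare

**Proof of Theorem 2(1).** Post a random price with distribution function $X$ on $[0,M]$, independently of $\alpha$. Then $x=X(u)$ and $p=uX(u)-Y(u)$, where $Y(u)=\int_0^uX$. Condition (2) holds for every inspection rule.

Let $Z=\mathbb E[p+dX]-K$, and take $c=\xi(1-dX/K)$. As $\xi$ goes from $0$ to $1$, the surplus goes from $\mathbb E[p]\ge0$ to $Z$. Choose $\xi$ so that $T=Z^+$. Then

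$$J^{\rm net}=W-\mathbb E[p]-(\beta-1)Z^+.$$

The attainable pairs $(W-\mathbb E[p],Z)$ form the convex hull of a compact curve. By (4), it suffices to find, for each $\nu\ge0$, a price distribution with

$$
W-\mathbb E[p]-\nu Z\ \ge\ W^{\rm FB}/\max\{1,\Psi^{\rm net}(\nu)\}. \tag{5}
$$

This is enough because $\Psi^{\rm net}(0)=1+1/e>1$.

Put $A=1+\nu d$ and $H=H(A,1+\nu)$, and consider

$$
X(u)=\exp\Big(-\int_{\min\{u,1\}}^1\frac{ds}{A+\nu s}\Big).
$$

The left side of (5) equals $W^{\rm FB}+\nu K-\mathbb E\,R(h,u)$, where

$$
R(h,u)=(u-h)^+-(u-h)X+(1+\nu)(uX-Y)+\nu dX.
$$

We claim that $R\le H$ for all $h\in[0,1]$ and $u\ge0$.

- For $u\le1$, we have $R(1,u)=(A+\nu u)X-(1+\nu)Y$. Its derivative vanishes, because $(A+\nu u)X'=X$. So $R(1,u)=AX(0)=H$.
- For $u\le1$, we have $R(0,u)=H+u-X(u)\le H$, because $X(u)\ge e^{u-1}\ge u$. Convexity in $h$ covers intermediate harms.
- For $u\ge1$, we have $X=1$ and $R(h,u)=R(1,1)=H$.

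This distribution therefore makes the left side of (5) at least $W^{\rm FB}-H+\nu K$. Never sharing makes it $1+\nu K$. With $\eta=(W^{\rm FB}-1-H)^+$, the better choice gives at least $1+\nu K+\eta$, while $W^{\rm FB}\le1+H+\eta$. This proves (5). ∎

## Appendix C: Hard Instances

### C.1 Fees That Cannot Cover the Inspections

**Lemma 9.** *There are MHR instances, indexed by $n$, with $\liminf W^{\rm FB}\ge1+z^2$, on which every Bayesian mechanism has $W\le1+o(1)$. The error term is uniform over mechanisms.*

*Proof.* Let $g_n(u)\propto e^{nu}$ on $[0,z]$. This density is increasing and hence MHR. Also $\varepsilon_n:=\mathbb E[1-u/z]\to0$. Let $F_n$ have a continuous positive density on $[0,n]$, with $F_n(1/n)\to z$ and $F_n(\sqrt n)\to z$.

Since $h\le1/n$ when $\alpha\le1/n$,

$$W^{\rm FB}-1\ge F_n(1/n)\,(\mathbb E[u]-1/n)\to z^2.$$

Fix a Bayesian mechanism. Let $X(\alpha)=\mathbb E_u\,x(\alpha,u)$ and $y=\sup_{\alpha>0}X(\alpha)$. For $\alpha>0$, the weight $\omega(u)=h(\alpha,u)/h(\alpha,z)$ lies in $[u/z,1]$, because $h(\alpha,\cdot)$ is nonnegative, nondecreasing and concave. By (3), for every report $s$,

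$$
1-X(\alpha)\ \ge\ \mathbb E_u[\omega\,a(\alpha,u)]\ \ge\ \mathbb E_u[\omega\,(a-c)(s,u)]\ \ge\ 1-X(s)-\mathbb E_u\,c(s,u)-\varepsilon_n .
$$

Taking the supremum over $\alpha$ and averaging over $s$ gives $\mathbb E[c]\ge y-\mathbb E[x]-\varepsilon_n$.

Individual rationality gives $\mathbb E[p]\le z\,\mathbb E[x]$. So $T\ge0$ implies

$$\mathbb E[x]\ge\frac{K}{K+z}(y-\varepsilon_n).$$

Using $K(1-z)/(K+z)=z$, we obtain

$$
\begin{aligned}
W-1&\le-(1-z)\,\mathbb E[x]+\mathbb E[(1-h)x]\\
&\le-z(y-\varepsilon_n)+F_n(\sqrt n)\,y+\Pr(u<1/\sqrt n).
\end{aligned}
$$

The last step uses that $h=1$ when $\alpha>\sqrt n$ and $u\ge1/\sqrt n$. The right side tends to zero uniformly in $y\in[0,1]$. ∎

For large $n$ these instances have $K>K_{\rm low}$, since otherwise the first best would be implementable with $T\ge0$.

### C.2 Fees That Cannot Be Spent

**Lemma 10.** *Let $\lambda>0$, $\nu\ge0$ and $A=1+\nu d$. There are regular instances, indexed by $n$, with $\liminf W^{\rm FB}\ge1+H(A,\lambda)$, on which every Bayesian mechanism has*

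$$W-\lambda\,\mathbb E[p]+\nu K\,\mathbb E[c]\le1+\nu K+o(1),$$

*uniformly over mechanisms. If $\lambda\le1$, the instances are MHR.*

*Proof.* Let $D(u)=A+(\lambda-1)u$. On the interval of $u\ge0$ where $D>0$, which contains $[0,1]$, define

$$
S(u)=\exp\Big(-\lambda\int_0^u\frac{ds}{D(s)}\Big). \tag{6}
$$

We have $(DS)'=-S$, and $DS=A\exp(-\int_0^u1/D)$ tends to zero at the right end of the interval. So $S$ is a survival function with $U=DS$. In particular, $U(0)=A$ and $U(1)=H(A,\lambda)$. Its density $g$ satisfies $S/g=D/\lambda$ and $g'/g=(1-2\lambda)/D$.

Let $G_n$ be this law conditioned on $[0,\bar u_n]$, where $\bar u_n$ increases to the right end of the interval. Its inverse hazard rate is

$$\frac{S(u)-S(\bar u_n)}{g(u)}=\frac{D(u)}{\lambda}-\frac{S(\bar u_n)}{g(u)}.$$

Hence $\lambda r_n(u)\le D(u)-\lambda u=A-u$.

If $\lambda\ge1/2$, then $g$ is nonincreasing. The right-hand form then shows that $r_n$ is decreasing, and that $G_n$ is MHR when $\lambda\le1$. If $\lambda<1/2$, then $g$ is increasing, and the left-hand form shows that $G_n$ is MHR.

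Let $F_n$ be uniform on $[0,n]$. In both interference models $\mathbb E[1-h]\to0$. Moreover,

$$W^{\rm FB}\ge1+\mathbb E(u-1)^+\to1+H(A,\lambda).$$

Finally, Lemma 6 and (1) give

$$
W-\lambda\,\mathbb E[p]+\nu K\,\mathbb E[c]\ \le\ 1+\nu K+\mathbb E[1-h]+\mathbb E\big[(u-A+\lambda r_n(u))\,x\big].
$$

The last expectation is nonpositive. ∎

**Proof of the impossibilities in Theorems 1 and 2.** Since $J\le W$, Lemma 9 bounds the worst-case ratio in Theorem 1 by $1/(1+z^2)$.

For $0<\lambda\le\beta$, we have $J\le W-\lambda T$. Lemma 10 with $\nu=\lambda$ then bounds the ratio by $1/\Psi(\lambda)$. This proves Theorem 1(2). Restricting to $\lambda\le\min\{\beta,1\}$ gives MHR instances and completes Theorem 1(3).

For $0\le\nu\le\beta-1$, we have

$$J^{\rm net}\le W-\mathbb E[p]-\nu T=W-(1+\nu)\,\mathbb E[p]+\nu K\,\mathbb E[c].$$

Lemma 10 with $\lambda=1+\nu$ proves Theorem 2(2). ∎

## Appendix D: Qualitative Results

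### D.1 Proof of Theorem 2(3)

The first claim follows from $\Psi^{\rm net}(0)=1+1/e$. For $d=K$,

$$
\Psi^{\rm net}(\nu)=\frac1{1+\nu K}+\exp\Big(-\int_0^1\frac{ds}{1+\nu(K+s)}\Big).
$$

The derivative at $\nu=0$ is $-K+(K+\tfrac12)/e$. It is positive when $K<\frac1{2(e-1)}$, so in that range $\rho^{\rm net}<e/(e+1)$.

Otherwise $K+\frac12\le eK$. By Jensen's inequality, the integral is at least $1/(1+e\nu K)$. Call this quantity $1-y$, where $y\in[0,1)$. Then

$$
\Psi^{\rm net}(\nu)-\Big(1+\frac1e\Big)\le\frac1e\Big(e^y-1-\frac{y}{1-(1-1/e)y}\Big).
$$

This is nonpositive, because $e^y-1\le y/(1-y/2)$ and $1-1/e>1/2$. ∎

### D.2 Proof of Corollary 3

The number $z=1/(1+\sqrt{1+1/K})$ increases from $0$ to $1/2$ with $K$.

Each $\Psi(\lambda)$ with $\lambda>0$ decreases in $K$. This is clear for $d=0$. For $d=K$, write $\Psi=(1+H(A,\lambda))/A$ with $A=1+\lambda K$. Its derivative in $A$ is $(S(1)-1)/A^2<0$, with $S$ as in (6). This proves the first assertion.

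*Limits.* As $K\downarrow0$, $\Psi(\lambda)$ increases to $1+H(1,\lambda)$. This limit increases in $\lambda$, equals $1+1/e$ at $\lambda=1$, and tends to $2$ as $\lambda\to\infty$. This gives both limits at $K=0$.

For large $K$, take $A=1+\lambda K$ in (6). On $[0,1]$ the hazard rate is $\lambda/D(s)\le1/(K+s)$, so $S(s)\ge K/(K+s)$. Therefore

$$H(A,\lambda)=A-\int_0^1S\le\lambda K+\frac1{2K}.$$

Since $H$ increases in $A$, we get $\Psi\le1+1/(2K)$ for both values of $d$. Hence $\rho\to1/(1+\frac14)=4/5$.

*Ceilings.* By monotonicity, it suffices to find one value of $K$ at which both $1+z^2$ and some $\Psi(\lambda)$ with $\lambda\le1$ exceed the reciprocal of the ceiling.

- For $d=K$, take $K=2/3$. Then $1+z^2>1.15$ and $\Psi(9/10)=\frac58+(\frac{15}{16})^{10}>1.14946$. Both exceed $1/0.87=1.14942\ldots$
- For $d=0$, take $K=0.27$. Then $1+z^2>1.0995$ and $\Psi(1/2)=1.25/1.135>1.101$. Both exceed $1/0.91=1.0989\ldots$ ∎

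### D.3 Proof of Theorem 4

We first use a discrete $F$ and an unbounded $G$, and then smooth them. For a large integer $n$, put

$$
N=n^3,\qquad v=N+n,\qquad K=\tfrac12Ne^{-N},\qquad \pi=2ne^{-N}.
$$

Let $u$ be exponential with mean one. Let $\alpha$ equal $0$, $n-2$ and $v$ with probabilities $\pi$, $\pi$ and $1-2\pi$.

At price $P$, type $\alpha$ yields revenue $Pe^{-P}$. Its *gain*, meaning its contribution to $W-v$ per unit of probability, is $(P+1-\alpha)e^{-P}\le e^{-\alpha}$.

*A good mechanism.* Use base price $0$ and $P(\alpha)=\min\{\alpha,N\}$. The revenue is at least $(1-2\pi)Ne^{-N}>K$, so $T>0$. The total gain is at least $\pi-ne^{-N}=\pi/2$.

*Unit-slope rules with $b+\delta\ge n-2$.* Types $0$ and $n-2$ both face the price $b$. The total gain is at most

$$
\pi(2b+4-n)e^{-b}+e^{-v}\le2\pi e^{-(n-2)/2}+e^{-v}=:\varepsilon_n\pi,
$$

and $\varepsilon_n\to0$.

*Unit-slope rules with $b+\delta<n-2$.* Type $v$ faces a price above $N+2+b$, so it yields revenue at most $(N+n)e^{-N-2-b}$. The other types face prices of at least $b$. Together they yield at most $2\pi(b+1)e^{-b}\le4n^2e^{-N-b}$. Total revenue is thus at most

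$$(e^{-2}+o(1))\,Ne^{-N-b}.$$

Inspections of type $v$ alone cost at least

$$
K(1-2\pi)\big(e^{-b}-e^{-N-2-b}\big)=(\tfrac12-o(1))\,Ne^{-N-b}.
$$

The error terms are uniform in $(b,\delta)$. So for large $n$, all these rules run a strict deficit. They include the first best, which is $b=\delta=0$.

*Smoothing.* Fix such an $n$. Let $G_k$ be the exponential law conditioned on $[0,k]$, which is MHR. Let $F_k$ have continuous positive densities on $[0,v]$ and converge weakly to the three-point law.

The gain and surplus of a single type are continuous in $(\alpha,b,\delta)$ on a compact set, and they converge uniformly as $k\to\infty$. Their expectations therefore converge uniformly in $(b,\delta)$. By compactness, the following hold for large $k$:

- Every unit-slope rule with $T\ge0$ has gain at most $2\varepsilon_n\pi$.
- The first best runs a deficit, so $K>K_{\rm low}$.
- The good mechanism, whose price rule is continuous, has $T>0$ and gain at least $\pi/3$.

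Lemma 5(a), after rescaling money by $v$, turns the good mechanism into one with $T=0$ and no smaller gain. The ratio of the gains is at most $6\varepsilon_n$, which is below $\varepsilon$ for large $n$. ∎
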